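# PID passivity-based droop control with a voltage-scaled leakage: Global exponential convergence of bridge converters without tuning conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability certificate for leaky PID passivity-based control of power converters assumes that an equilibrium exists, and it ties the gains to this unknown equilibrium through matrix inequalities. We remove both requirements for strictly dissipative converters and networks built from bridges whose diodes keep the dc voltages nonnegative. Our controller scales the leakage by the measured dc voltage, filters the derivative and respects compact convex input constraints. There are three results.

First, for all losses, constant sources, positive-voltage references and positive decentralized gains, the converter state converges globally and exponentially to a unique steady state. The whole closed loop is globally exponentially stable if no dc voltage vanishes there. For a single bridge, the voltage is nonzero exactly when some admissible constant input produces a positive voltage.

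Second, we characterize the continuous droop laws that exclude multiple positive-voltage equilibria of a bridge network for all dissipation matrices and sources. They are the decentralized monotone functions of the current-to-voltage ratios.

Third, without leakage, we prove global robustness to small parameter errors for every topology whose input matrix has full column rank at the reference, provided the reference input is unsaturated.

**Abbreviations:** PBC, passivity-based control; PLID, proportional leaky integral derivative; GES, globally exponentially stable; HVDC, high-voltage direct-current.

## 1 Introduction

### 1.1 Motivation

The main attraction of the PID-PBC is that every positive choice of gains is stabilizing. This guarantee requires the reference to be an equilibrium of the converter, so it no longer applies once an unmeasured load changes. Droop control is meant for this situation: it accepts a steady-state error and shapes it with a gain. We ask whether a droop can be added while keeping stability for all gains, whatever the load and in the presence of saturation.

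### 1.2 Existing literature

Passivity of the incremental converter model goes back to Sanders and Verghese [2], and the PI-PBC was developed in [3,4]. Outer loops for HVDC systems with assignable references are studied in [5]. A recent discrete-time version [6] also uses an assignable reference. The difficulty of proving robustness of PI-PBCs with a non-strict Lyapunov function is pointed out in [7].

The closest work, and our starting point, is that of Zonetti, Bergna-Diaz, Ortega and Monshizadeh [1]. They prove exponential convergence for assignable references [1, Section 3]. They extend this to inexact references when the input matrix has rank $n-1$ and the net supplied power at the reference is positive [1, Section 4]. They then create a droop by adding a constant leakage $K_L$ to the integrator. Their result for this PLID-PBC [1, Section 5] says that an equilibrium $\bar x$, assumed to exist, is GES if

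$$\mathcal R+\mathcal K_P>0,\quad Q^{-1}+\mathcal K_D>0,\quad K_L>\tfrac14 g^\top(x_\star-\bar x)(\mathcal R+\mathcal K_P)^{-1}g(x_\star-\bar x).\tag{1}$$

Here $x_\star$ is the reference, and $\mathcal K_P,\mathcal K_D$ are the symmetric parts of $g(\bar x)K_Pg^\top(x_\star)$ and $g(\bar x)K_Dg^\top(x_\star)$. The remaining symbols are defined in Section 2.

Similar conditions are given for saturated inputs in [1, Section 6]. The argument there replaces increments of the saturating map by its Jacobian at the equilibrium. That step is exact only for affine maps, and we do not use it.

Another approach differentiates the dynamics [8,9]. Its input-shaping controllers tolerate unknown loads, but drive the input to a preset constant and therefore have no droop. Its output-shaping controllers [8] use an integrating factor for the passive output. For the boost converter this leads to the current-to-voltage ratio, which is also central here.

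We use several established devices. The bridge model follows the PWM switch model [10]. Saturation is handled by the conditioning technique [11], written with normal cones as in projected integral control [12]. The Lyapunov function contains a cross term as in [1,13], normalized in a way familiar from robotics [14].

### 1.3 Contributions

We consider averaged models with positive definite dissipation and no switching sources. The derivative action is filtered.

- **C1)** For bridge converters with nonnegative dc voltages, we give a saturated droop controller that needs neither the existence assumption of [1] nor any of the inequalities (1). For all positive block-diagonal gains, the converter state converges exponentially. The closed loop is GES when the steady-state voltages are positive, even if the input saturates at equilibrium. This is the main result, Proposition 3.
- **C2)** We show that the structure behind C1 is necessary if a continuous droop law is to exclude multiple equilibria for all dissipation matrices and sources (Proposition 4). The law must be a monotone function of the current-to-voltage ratios. Unless it is constant, it cannot extend to all real voltages, and a single-input converter must have the bridge structure.
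- **C3)** Without leakage, we replace the rank $n-1$ assumption of [1] by full column rank, for small parameter errors and an unsaturated reference input. Large errors are covered under an alignment condition that generalizes the one in [1]. We also determine the exact order of the settling time in the unsaturated, aligned case (Proposition 2).

Section 2 presents the model, and Section 3 the controller and its Lyapunov function. Sections 4, 5 and 6 prove C3, C1 and C2, respectively. Section 7 treats the boost converter and multiterminal HVDC grids.

**Notation.** The Euclidean norm and its induced matrix norm are written $|\cdot|$. Definite and semidefinite matrices are symmetric, and vector inequalities are componentwise. For a closed convex set $S$ and $s\in S$, the normal cone is $N_S(s):=\{\lambda:\lambda^\top(s'-s)\le0\ \forall s'\in S\}$. It is empty outside $S$. Bars denote equilibrium values, tildes denote deviations from them, and stars denote references.

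The letters $c,C$ denote positive constants that may change from line to line. They may depend on parameters and gains, but never on time, initial conditions or disturbances. GES is understood with such constants.

## 2 Converter model & preliminary analysis

As in [1], the averaged converter is

$$\dot x=(\mathcal J(u)-\mathcal R)z+E,\qquad z:=Qx,\qquad \mathcal J(u):=\mathcal J_0+\sum_{j=1}^m\mathcal J_ju_j.\tag{2}$$

Here $x\in\mathbb R^n$, $m<n$, the $\mathcal J_j$ are skew-symmetric, and $Q,\mathcal R>0$. The stored energy is $\mathcal H(x)=\frac12x^\top Qx$. The input matrix is $g(x):=[\mathcal J_1z\ \cdots\ \mathcal J_mz]$, and we write $g_\star:=g(x_\star)$ and $\bar g:=g(\bar x)$. Skew-symmetry gives $g^\top(x)z=0$ and

$$(z-z')^\top\big[\mathcal J(u)z-\mathcal J(u')z'\big]=(u-u')^\top g^\top(x')z.\tag{3}$$

The droop design uses the following structure.

**Assumption 1 (Bridges).** The input splits into blocks $u_k\in\mathbb R^{m_k}$, $k=1,\dots,r$, and

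$$\mathcal J(u)=\mathcal J_0+\sum_{k=1}^r\big(A_ku_kb_k^\top-b_ku_k^\top A_k^\top\big),$$

where $A_k\in\mathbb R^{n\times m_k}$ and $b_k\in\mathbb R^n$. With $A:=[A_1\cdots A_r]$ and $B:=[b_1\cdots b_r]$, the matrix $[A\ B]$ has full column rank.

Bridge $k$ has dc voltage $v_k:=b_k^\top z$ and leg currents $i_k:=A_k^\top z$. The $k$th block column of $g(x)$ is $v_kA_k-b_ki_k^\top$. Fix a matrix $A^\sharp$ with $A^\sharp A=I$ and $A^\sharp B=0$. Then

$$A^\sharp g(x)=\mathrm{bdiag}(v_kI_{m_k}),\qquad g^\top(x')z=\mathrm{col}(v_k'i_k-v_ki_k').\tag{4}$$

For $m=1$, Assumption 1 says exactly that $\operatorname{rank}\mathcal J_1=2$. It holds for the boost, Ćuk, SEPIC and two-level voltage source converters. It is preserved when filters are added or converters are joined by lines, and it puts no upper bound on $n-m$.

In [1], positive capacitor voltages are part of the definition of the state space. The flow of (2) does not enforce this, but the antiparallel diodes of a physical bridge prevent $v_k<0$. We include them as ideal diodes:

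$$\dot x=(\mathcal J(u)-\mathcal R)z+E+B\mu+d,\qquad v\ge0,\quad\mu\ge0,\quad\mu^\top v=0.\tag{5}$$

The signal $d$ is a bounded measurable variation of the sources, and equilibria always refer to $d=0$. The state space is $\mathcal X:=\{x:v\ge0\}$. Every solution of (2) solves (5), with $\mu=d=0$, for as long as its dc voltages are nonnegative.

We need two standard facts about a nonempty closed convex set $S$ in a finite-dimensional Euclidean space.

- **(F1)** [15, Chapter I] If $F$ is continuous and $S$ is compact, then $-F(s)\in N_S(s)$ has a solution. If $F$ is continuous and strongly monotone with modulus $a$, there is exactly one solution $s$, without compactness. In that case, any solution $s'$ for another map $F'$ satisfies $a|s-s'|\le|F(s')-F'(s')|$.
- **(F2)** [16, Chapter III, with truncation] If $F$ is locally Lipschitz with linear growth and $d$ is bounded and measurable, then $\dot s\in F(s)+d-N_S(s)$ has a unique locally absolutely continuous solution on $[0,\infty)$ from each point of $S$.

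## 3 A global strict Lyapunov function for the PID-PBC

Let $y:=g_\star^\top z$. For $K_I>0$, $K_P,K_D\ge0$ and $\tau>0$, consider the PID

$$\dot x_c=\sigma,\qquad\tau\dot x_d=\sigma-x_d,\qquad u=K_P\sigma+K_Ix_c+K_D\dot x_d.\tag{6}$$

Its input $\sigma$ is defined by

$$-\sigma-y-\Gamma(x)K_L(u-u_\star)\in N_{\mathcal U}(u),\qquad\Gamma(x):=\mathrm{bdiag}\Big(\frac{v_k}{v_{k\star}}I_{m_k}\Big),\tag{7}$$

where $\mathcal U$ is the nonempty set of admissible inputs. The closed-loop state is $\chi:=\mathrm{col}(x,x_c,x_d)$.

If $K_L=0$, the term containing $\Gamma$ is absent and Assumption 1 is not needed. If also $\mathcal U=\mathbb R^m$, then $\sigma=-y$, and (6) is the usual PID-PBC with a derivative filter. If $K_L\ne0$, we require Assumption 1, $v_\star>0$, $x\in\mathcal X$ and a block-diagonal $K_L\ge0$.

The controller is well posed when $\mathcal U$ is compact and convex and $K_P>0$. To see this, put

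$$K:=K_P+K_D/\tau,\qquad w:=K_Ix_c-K_Dx_d/\tau.$$

Then $\sigma=K^{-1}(u-w)$, and (7) is a problem of type (F1) for an affine map of $u$ with matrix $K^{-1}+\Gamma(x)K_L\ge K^{-1}$. Since $\mathcal U$ is bounded, $u$ and $\sigma$ are uniquely determined Lipschitz functions of $\chi$. For a scalar input,

$$u=\mathrm{sat}_{\mathcal U}\left(\frac{w-Ky+K\Gamma(x)K_Lu_\star}{1+K\Gamma(x)K_L}\right).$$

The next proposition applies to (5). With the terms in $B$ deleted, it also applies to (2) with an additive disturbance $d$.

**Proposition 1 (Strict Lyapunov function).** *Let $(\bar x,\bar u,\bar\mu)$ be an equilibrium of the converter, and put $\bar x_c:=K_I^{-1}\bar u$. Let $\bar\Gamma\ge0$ commute with $K_P,K_I,K_D$, and let $\Pi$ be the orthogonal projector onto its range. Suppose that some matrix $\Lambda$ satisfies $\Lambda\bar g=\bar\Gamma$ and $\Lambda B=0$, and that along closed-loop solutions*

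$$\tilde z^\top(\bar g\tilde u+B\tilde\mu)+\tilde u^\top\bar\Gamma\sigma\le0.\tag{8}$$

*Assume one of the following:*

*(a) $\mathcal U$ is bounded and $K_P>0$, in which case put $\kappa:=0$;*

*(b) $\bar\Gamma>0$ and $\sigma=-g_\star^\top\tilde z$, in which case put $\kappa:=1$.*

*Then there is a smooth function $W$ of $\zeta:=\mathrm{col}(\tilde x,\Pi\tilde x_c,\Pi x_d)$ such that $c|\zeta|^2\le W\le C|\zeta|^2$ and, almost everywhere,*

$$\dot W\le-c|\tilde x|^2-\frac{cW}{1+\kappa W}+C|d|^2.\tag{9}$$

**Proof.** Write $s:=\Pi\tilde x_c$, $p:=\Pi x_d$ and $e:=\Pi\sigma$. Then $\dot s=e$, $\tau\dot p=e-p$ and

$$\dot{\tilde x}=(\mathcal J(u)-\mathcal R)\tilde z+\bar g\tilde u+B\tilde\mu+d.\tag{10}$$

*Step 1: weighted energy.* Define

$$W_0:=\mathcal H(\tilde x)+\tfrac12s^\top\bar\Gamma K_Is+\tfrac12p^\top\bar\Gamma K_Dp.$$

Using (10) and $K_I\tilde x_c=\tilde u-K_P\sigma-K_D\dot x_d$, we find

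$$\begin{aligned}\dot W_0={}&-\tilde z^\top\mathcal R\tilde z-e^\top\bar\Gamma K_Pe-\tau\dot p^\top\bar\Gamma K_D\dot p+\tilde z^\top d\\&+\big[\tilde z^\top(\bar g\tilde u+B\tilde\mu)+\tilde u^\top\bar\Gamma\sigma\big].\end{aligned}\tag{11}$$

The bracket is nonpositive by (8). In case (a), $\bar\Gamma K_P$ is positive definite on the range of $\Pi$. In case (b), $|e|\le C|\tilde x|$. In both cases,

$$\dot W_0\le-c(|\tilde x|^2+|e|^2)+C|d|^2.$$

Moreover, $\frac{d}{dt}(\tau|p|^2)\le|e|^2-|p|^2$. For small $\varepsilon_1>0$, the quadratic form $W_1:=W_0+\varepsilon_1\tau|p|^2$ is positive definite in $\zeta$ and satisfies

$$\dot W_1\le-c\omega^2+C|d|^2,\qquad\omega^2:=|\tilde x|^2+|e|^2+|p|^2.\tag{12}$$

*Step 2: cross term.* Let

$$\psi:=\Lambda\tilde x-\bar\Gamma K_Dp,\qquad\theta(s):=\frac{s}{1+\kappa|s|^2},\qquad q:=\frac{|s|}{\sqrt{1+\kappa|s|^2}}.$$

By (6) and (10),

$$\dot\psi=\bar\Gamma K_Is+\bar\Gamma K_Pe+\Lambda\big[(\mathcal J(u)-\mathcal R)\tilde z+d\big].$$

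We have $|\theta|\le q$, $|\partial\theta/\partial s|\le1$ and $\theta^\top\bar\Gamma K_Is\ge cq^2$. We also have

$$|\theta|\,|\mathcal J(u)-\mathcal R|\le C(q+\omega).$$

In case (a), this holds because $u$ is bounded. In case (b), it follows from $|u|\le C(1+|s|+\omega)$, together with $|\theta|(1+|s|)\le\sqrt2\,q$ and $|\theta|\le\frac12$. Since $|\psi|\le C\omega$,

$$\frac{d}{dt}(-\theta^\top\psi)\le-cq^2+C\omega^2+Cq(\omega+|d|)\le-\frac c2q^2+C(\omega^2+|d|^2).$$

*Step 3: combination.* Set $W:=W_1-\varepsilon_2\theta^\top\psi$. Since $|\theta^\top\psi|\le C|\zeta|^2$, a small $\varepsilon_2>0$ gives the quadratic bounds on $W$. By (12), it also gives

$$\dot W\le-c(\omega^2+q^2)+C|d|^2.$$

Finally, $\omega^2+q^2$ dominates both $|\tilde x|^2$ and $|\zeta|^2/(1+\kappa|\zeta|^2)$. This proves (9). ∎

**Remark 1 (Derivative filter).** With the ideal derivative used in [1], computing $u$ requires inverting $I+K_Dg_\star^\top Qg(x)$. If $K_D\ne0$ and $g_\star$ has full column rank, this matrix is singular at some negative multiple of $x_\star$. The filter avoids the singularity, and $\tau>0$ is arbitrary.

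## 4 Robustness without leakage

This section concerns model (2) on all of $\mathbb R^n$. It does not use Assumption 1.

**Proposition 2 (Global robustness of the PID-PBC).** *Consider (2), (6), (7) with $K_L=0$ and $\operatorname{rank}g_\star=m$. Let either $\mathcal U$ be compact and convex with $K_P>0$ and $\kappa:=0$, or $\mathcal U=\mathbb R^m$ with $K_P\ge0$ and $\kappa:=1$. In each of the two cases below, there is an equilibrium $\bar\chi$ such that every solution satisfies*

$$|\chi(t)-\bar\chi|\le C\exp\big(\kappa C|\chi(0)-\bar\chi|^2-ct\big)\,|\chi(0)-\bar\chi|.\tag{13}$$

*(i) Aligned errors of any size. Let the columns of $T$ be a basis of $\ker g_\star^\top$, and define*

$$Q\bar x=\bar z:=T\big[T^\top(\mathcal R-\mathcal J_0)T\big]^{-1}T^\top E.$$

*Assume that $\bar g=g_\star\bar\Gamma$ for some $\bar\Gamma>0$ commuting with the gains, and that $\bar u:=\bar\Gamma^{-1}g_\star^+[(\mathcal R-\mathcal J_0)\bar z-E]$ lies in $\mathcal U$. Here $g_\star^+$ is the left pseudoinverse.*

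*(ii) Small errors of any kind. The pair $(x_\star,u_\star)$, with $u_\star\in\operatorname{int}\mathcal U$, is an equilibrium for nominal data $(\hat{\mathcal J}_0,\hat{\mathcal R},\hat E)$ with $\hat{\mathcal R}>0$. The true data are within $\delta$ of these, where $\delta>0$ depends only on the nominal closed loop.*

*In case (i) with $\mathcal U=\mathbb R^m$, the quadratic term in (13) has the optimal order: solutions with $x(0)=\bar x$ and $x_d(0)=0$ satisfy*

$$|\chi(t)-\bar\chi|^2\ge c|\tilde x_c(0)|^2-Ct.\tag{14}$$

**Proof.** *Case (i).* The matrix $T^\top(\mathcal R-\mathcal J_0)T$ is invertible because its symmetric part is positive definite. By construction, $g_\star^\top\bar z=0$ and $(\mathcal R-\mathcal J_0)\bar z-E$ lies in the range of $g_\star$. Hence $\bar\chi:=\mathrm{col}(\bar x,K_I^{-1}\bar u,0)$ is an equilibrium.

We first treat the sign of the saturation term. Write $y=-\sigma-\lambda$ with $\lambda\in N_{\mathcal U}(u)$. Since $\bar g^\top\tilde z=\bar\Gamma y$, the left side of (8) equals $-\tilde u^\top\bar\Gamma\lambda$. This vanishes when $\mathcal U=\mathbb R^m$. For compact $\mathcal U$, its sign requires the constraint to be compatible with $\bar\Gamma$. **Case (i) therefore carries the following additional hypothesis:** *if $\mathcal U$ is compact, it is a product of convex sets, and $\bar\Gamma$ is a multiple of the identity on each factor.* A single factor is allowed. Then $\tilde u^\top\bar\Gamma\lambda\ge0$, factor by factor.

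Proposition 1 now applies with $\Lambda=g_\star^+$. While $W>0$, it gives $\frac d{dt}(\ln W+\kappa W)\le-c$. Thus

$$W(t)\le W(0)e^{\kappa W(0)-ct},\tag{15}$$

which proves global existence and (13).

*Case (ii).* Regard the converter as the nominal one with disturbance

$$d=(\mathcal J_0-\hat{\mathcal J}_0-\mathcal R+\hat{\mathcal R})z+E-\hat E,\qquad|d|\le C\delta(1+|x-x_\star|).$$

Apply Proposition 1 at $\chi_\star:=\mathrm{col}(x_\star,K_I^{-1}u_\star,0)$, with $\bar\Gamma=I$ and $\Lambda=g_\star^+$. Condition (8) holds as in case (i). For small $\delta$,

$$\dot W\le-\frac{cW}{1+\kappa W}+C\delta^2.\tag{16}$$

Near $\chi_\star$ the constraint is inactive, so the closed-loop vector field $F$ is polynomial in the state and the data. The nominal equilibrium is exponentially stable by case (i), so its Jacobian $F_\star$ is Hurwitz [17, Corollary 4.3]. Choose $P>0$ with $PF_\star+F_\star^\top P=-2I$. On a fixed ball about $\chi_\star$, and for all small $\delta$,

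$$P\frac{\partial F}{\partial\chi}+\Big(\frac{\partial F}{\partial\chi}\Big)^{\!\top}P\le-I.$$

The implicit function theorem gives an equilibrium $\bar\chi$ that tends to $\chi_\star$ as $\delta\to0$. The function $(\chi-\bar\chi)^\top P(\chi-\bar\chi)$ decays exponentially in the ball. Hence all solutions starting in a smaller fixed ball $|\chi-\chi_\star|\le\eta$ converge exponentially to $\bar\chi$, with uniform constants.

Reduce $\delta$ so that $|\bar\chi-\chi_\star|\le\eta/2$ and so that, outside the smaller ball, the last term of (16) is at most half the magnitude of the first. Then (15) holds, with $c/2$ in place of $c$, until the solution enters that ball. Up to that time, $W$ is comparable to $|\chi-\bar\chi|^2$. Joining the two estimates gives (13).

*Lower bound.* Since $\dot{\mathcal H}(x)=-z^\top\mathcal Rz+z^\top E$, the state $x$ is bounded independently of $x_c(0)$. So are $\sigma=-y$, $x_d$ and $\dot x_d$. The bracket in (11) vanishes, so $\dot W_0\ge-C$. This gives (14). ∎

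**Remark 2 (Scope of case (i)).** An assignable reference gives $\bar x=x_\star$ and $\bar\Gamma=I$. If $m=n-1$, we may take $T=z_\star$. Then $\bar\Gamma=\gamma I$ with $\gamma=E^\top z_\star/(z_\star^\top\mathcal Rz_\star)$, and $\gamma>0$ is the condition of [1, Section 4]. In both situations the additional hypothesis on $\mathcal U$ is automatic.

Under Assumption 1 with $v_\star>0$, identity (4) shows that $g_\star^\top\bar z=0$ implies $\bar g=g_\star\Gamma(\bar x)$. Case (i) thus covers every bridge network with block-diagonal gains, one constraint set per bridge, $\bar v>0$ and $\bar u\in\mathcal U$.

**Remark 3 (Uniformity of the rate).** By (14), the unsaturated PI-PBC is not GES with constants independent of the initial state. The exponential estimate of [1, Section 3] must be read with constants that depend on that state, as the parameter $\varepsilon$ in its proof does. With a compact $\mathcal U$ and the conditioning (7), estimate (13) is uniform.

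## 5 Droop design via a voltage-scaled leakage

A droop moves the equilibrium away from $y=0$, so $\bar g$ is no longer aligned with $g_\star$. Condition (1) dominates the resulting error by dissipation. The factor $\Gamma(x)$ in (7) cancels it exactly. The reason is the identity

$$g^\top(x')z=\Gamma(x')\,y(x)-\Gamma(x)\,y(x'),\tag{17}$$

which follows from (4) and $y_k=v_{k\star}i_k-v_ki_{k\star}$. It expresses the passive output at any operating point through the output built from the reference.

**Proposition 3 (Main result: stability without tuning conditions).** *Consider (5)–(7) under Assumption 1. Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_r$, with each $\mathcal U_k\subset\mathbb R^{m_k}$ nonempty, compact and convex. Let the gains be block-diagonal, with*

$$K_P,K_I>0,\qquad K_D,K_L\ge0,\qquad\tau>0.$$

*Let $(x_\star,u_\star)$ be any reference with $v_\star>0$. Then the following hold for all $Q,\mathcal R>0$, all skew-symmetric $\mathcal J_0$ and all $E$.*

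*(i) Each initial state in $\mathcal X\times\mathbb R^{2m}$ generates a unique solution on $[0,\infty)$. It is bounded and has $u(t)\in\mathcal U$.*

*(ii) The closed loop has an equilibrium $\bar\chi$. All equilibria have the same converter state $\bar x$, and*

$$|x(t)-\bar x|\le Ce^{-ct}|\chi(0)-\bar\chi|+C\|d\|_\infty.\tag{18}$$

*(iii) If $\bar v>0$, then $(\bar x,\bar u)$ is an equilibrium of (2), and (18) holds with $|\chi(t)-\bar\chi|$ on the left. In particular, $\bar\chi$ is unique and GES.*

*(iv) If $r=1$, then $\bar v>0$ if and only if (2) has some equilibrium with $u\in\mathcal U$ and $v>0$.*

**Proof.** *Step 1: solutions.* Let $\mathcal Z:=\{z:B^\top z\ge0\}$. The diode conditions say that $-B\mu\in N_{\mathcal Z}(z)$. This is the normal cone to $\mathcal X$ at $x$ for the inner product $x^\top Qx'$. By Section 3, $u$ is bounded and $u,\sigma$ are Lipschitz in $\chi$. Existence and uniqueness follow from (F2).

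*Step 2: an equilibrium exists.* For each $u\in\mathcal U$, the map $z\mapsto(\mathcal R-\mathcal J(u))z-E$ is strongly monotone with modulus $\lambda_{\min}(\mathcal R)$. By (F1), the converter (5) has a unique equilibrium $x(u)$, and $x(u)$ is continuous in $u$. Apply (F1) on the compact set $\mathcal U$ to the continuous map

$$u\mapsto y(x(u))+\Gamma(x(u))K_L(u-u_\star).$$

This gives $\bar u\in\mathcal U$ such that, with $\bar x:=x(\bar u)$ and $\bar\Gamma:=\Gamma(\bar x)$,

$$\bar y=-\bar\Gamma K_L(\bar u-u_\star)-\bar\lambda,\qquad\bar\lambda\in N_{\mathcal U}(\bar u).\tag{19}$$

Thus (7) holds with $\sigma=0$, and $\bar\chi:=\mathrm{col}(\bar x,K_I^{-1}\bar u,0)$ is an equilibrium.

*Step 3: passivity at the unknown equilibrium.* Along a solution, write $\Gamma:=\Gamma(x)$ and

$$y=-\sigma-\Gamma K_L(u-u_\star)-\lambda,\qquad\lambda\in N_{\mathcal U}(u).$$

Insert this and (19) into (17). Since $\bar g^\top\bar z=0$ and $\Gamma\bar\Gamma=\bar\Gamma\Gamma$, the reference $u_\star$ cancels:

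$$\bar g^\top\tilde z=\bar\Gamma y-\Gamma\bar y=-\bar\Gamma\sigma-\bar\Gamma\Gamma K_L\tilde u-\bar\Gamma\lambda+\Gamma\bar\lambda.$$

The diode conditions give $\tilde z^\top B\tilde\mu=-v^\top\bar\mu-\bar v^\top\mu$. The left side of (8) therefore equals

$$-\tilde u^\top\bar\Gamma\Gamma K_L\tilde u-\tilde u^\top\bar\Gamma\lambda+\tilde u^\top\Gamma\bar\lambda-v^\top\bar\mu-\bar v^\top\mu.$$

On each block, $\Gamma$ and $\bar\Gamma$ are nonnegative multiples of the identity. Since $\mathcal U$ is a product, $\tilde u_k^\top\lambda_k\ge0$ and $\tilde u_k^\top\bar\lambda_k\le0$. All five terms are nonpositive, so (8) holds.

*Step 4: convergence.* The matrix $\bar\Gamma$ commutes with the gains. By (4), the matrix

$$\Lambda:=\mathrm{bdiag}(v_{k\star}^{-1}I_{m_k})A^\sharp$$

satisfies $\Lambda\bar g=\bar\Gamma$ and $\Lambda B=0$. Proposition 1(a) gives $\dot W\le-cW+C|d|^2$, and (18) follows. Applying (18) to constant solutions shows that $\bar x$ is unique. If $\bar v>0$, then $\bar\mu=0$ and $\Pi=I$, so $\zeta=\chi-\bar\chi$. This proves (ii) and (iii).

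*Step 5: bounded controller states.* Since $\sigma=K^{-1}(u-w)$, the pair $(x_c,x_d)$ obeys a linear system driven by the bounded signal $u$. We check that this system is Hurwitz. Set $u=0$ and consider an eigenvalue $\nu$ with $\operatorname{Re}\nu\ge0$.

If $\nu=0$, then (6) gives $\sigma=x_d=x_c=0$. If $\nu\neq0$, it gives

$$\Big(K_P+\frac1\nu K_I+\frac{\nu}{1+\tau\nu}K_D\Big)\sigma=0.$$

This matrix has positive definite Hermitian part, so again $\sigma=x_d=x_c=0$. There is no such eigenvalue, which completes (i).

*Step 6: a single bridge.* The forward implication in (iv) follows from (iii). Conversely, let $(x',u')$ be an equilibrium of (2) with $u'\in\mathcal U$ and $v'>0$, and suppose $\bar v=0$. Then (19) reads $-v_\star\bar i\in N_{\mathcal U}(\bar u)$, so $(\bar u-u')^\top\bar i\le0$. Subtract the two equilibrium equations and use (3) and (4):

$$(\bar z-z')^\top\mathcal R(\bar z-z')=v'(\bar u-u')^\top\bar i-v'\bar\mu\le0.$$

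Hence $\bar z=z'$, which contradicts $\bar v=0<v'$. ∎

**Remark 4 (Droop characteristic).** Put $\rho_k:=i_k/v_k$. If $K_L>0$ and $\bar v>0$, then (19) is equivalent to

$$\bar u_k=\mathrm{proj}_{\mathcal U_k}\big[u_{k\star}-v_{k\star}^2K_{L,k}^{-1}(\bar\rho_k-\rho_{k\star})\big],\tag{20}$$

where the projection uses the metric $K_{L,k}$. Away from saturation, this is $\bar u-u_\star=-K_L^{-1}\bar\Gamma^{-1}\bar y$. To first order at the reference, it is a linear droop of the kind in [1], with slope $K_L^{-1}$. The slope does not involve $K_P$, so damping can be tuned without moving the steady state. If $(x_\star,u_\star)$ is an equilibrium of (2) with $u_\star\in\mathcal U$, then $\bar x=x_\star$.

**Remark 5 (When the diodes stay off).** For $d=0$, the function $W_0$ is nonincreasing, and $\tilde v_k^2\le2(b_k^\top Qb_k)W_0$. The diodes therefore never conduct if

$$W_0(0)<\min_k\frac{\bar v_k^2}{2b_k^\top Qb_k}.$$

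When each $v_k$ is a capacitor voltage, this threshold is the smallest energy stored in a dc capacitor at equilibrium.

## 6 Necessity of the design

A *droop law* on an open set $\Omega\subset\mathbb R^n$ is a continuous map $\varphi:\Omega\to\mathbb R^m$. A controller realizes it if, for each frozen $x\in\Omega$, the controller has a rest point with output $\varphi(x)$. Every solution $x\in\Omega$ of

$$(\mathcal J(\varphi(x))-\mathcal R)Qx+E=0\tag{21}$$

then gives a closed-loop equilibrium. Call $\varphi$ *unconditional* if (21) has at most one solution for every $\mathcal R>0$ and every $E$. Whatever the controller dynamics, this is necessary for global convergence to a single equilibrium for all such data.

**Proposition 4 (Unconditional droop laws).**

*(i) Under Assumption 1, a droop law on $\{x:v>0\}$ is unconditional if and only if $\varphi(x)=\mathrm{col}(\phi_k(i_k/v_k))$, with each $-\phi_k$ monotone.*

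*(ii) Under Assumption 1, every unconditional droop law on $\mathbb R^n$ is constant.*

*(iii) Let $m=1$ and $\mathcal J_1\ne0$. If some connected open set carries a nonconstant unconditional droop law, then Assumption 1 holds.*

**Proof.** We first show that $\varphi$ is unconditional if and only if

$$\beta(x,x'):=(\varphi(x)-\varphi(x'))^\top g^\top(x')z\le0\qquad\text{for all }x,x'\in\Omega.\tag{22}$$

Put $\xi:=z-z'$ and $h:=\mathcal J(\varphi(x))z-\mathcal J(\varphi(x'))z'$. By (3), $\beta=\xi^\top h$. Two solutions of (21) satisfy $\mathcal R\xi=h$, so (22) forces $\xi=0$.

Conversely, if $\beta>0$, define

$$\mathcal R:=\frac{hh^\top}{\beta}+I-\frac{\xi\xi^\top}{|\xi|^2},\qquad E:=(\mathcal R-\mathcal J(\varphi(x')))z'.$$

Then $\mathcal R>0$ and $\mathcal R\xi=h$, so both $x$ and $x'$ solve (21).

Next, (22) implies

$$g^\top(x')z=0\quad\Longrightarrow\quad g(x')(\varphi(x)-\varphi(x'))=0.\tag{23}$$

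To see this, replace $x$ by $x+ta$ in (22), with $a$ arbitrary. Divide by $t$ and let $t\to0$ from both sides.

*(i)* By (4),

$$\beta(x,x')=\sum_kv_kv_k'\,(\varphi_k(x)-\varphi_k(x'))^\top(\rho_k-\rho_k').$$

This proves sufficiency. For necessity, note that $g(x')$ has full column rank by (4). Hence (23) shows that $\varphi(x)=\phi(\rho)$ for a continuous $\phi$.

Since $[A\ B]$ has full column rank, $\rho$ and $v>0$ can be chosen independently. The weights $v_kv_k'$ are thus arbitrary positive numbers, and for each $k$,

$$(\phi_k(\rho)-\phi_k(\rho'))^\top(\rho_k-\rho_k')\le0.$$

If $\rho_k=\rho_k'$, the same two-sided perturbation, now of $\rho_k$, gives $\phi_k(\rho)=\phi_k(\rho')$. So $\phi_k$ depends only on $\rho_k$, and $-\phi_k$ is monotone.

*(ii)* Let $F(x):=g(x)\varphi(x)$. Taking $x'=-x$ in (23) shows that $F$ is odd. Condition (22) reads

$$z^\top F(x')+z'^\top F(x)\ge0.$$

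Replacing $x$ by $-x$ shows that equality holds, and hence $F$ is linear. By (4), each $v_k\varphi_k(x)$ is then linear in $x$. It vanishes on the hyperplane $v_k=0$, so it is $v_k$ times a constant vector. By continuity, $\varphi$ is constant.

*(iii)* The range of $\varphi$ is a nondegenerate interval. Its local extreme values form a countable set, since each is the maximum or minimum over a ball with rational centre and radius. Choose a value $a$ in the range that is not one of them, and let $\Sigma:=\varphi^{-1}(a)$.

Let $x,x'\in\Sigma$. If $g^\top(x')z>0$, the same inequality holds near $x$, and (22) makes $x$ a local maximum. A negative sign makes it a local minimum. Hence $z'^\top\mathcal J_1z=0$ for all $z,z'$ in $S:=\operatorname{span}(Q\Sigma)$.

Suppose $\dim S\le n-2$. Then $\Omega\setminus Q^{-1}S$ is connected. On this set $\varphi-a$ takes both signs and never vanishes, which is impossible. So $\dim S\ge n-1$. Since $\mathcal J_1S\subset S^\perp$, we get $\operatorname{rank}\mathcal J_1\le2$. A nonzero skew-symmetric matrix has rank at least two, which completes the proof. ∎

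**Remark 6 (Consequences).** The law (20) has the form required by (i). The PLID-PBC of [1] realizes $\varphi=u_\star-(K_P+K_L^{-1})y$, which does not. Thus, for every tuning of that controller, some $\mathcal R$ and $E$ produce two equilibria with positive voltages.

Part (ii) explains the voltage restriction in Proposition 3. Part (iii) rules out an analogous result for the quadratic boost converter, where $\operatorname{rank}\mathcal J_1=4$.

The matrix $\mathcal R$ built in the proof need not be diagonal. Section 7.1 shows that multiple equilibria also occur in the ordinary boost circuit.

## 7 Applications

### 7.1 Dc/dc boost converter

With source voltage $v_0>0$, load current $i_0$ and total conductance $G$, the model is

$$\mathsf L\frac{di}{dt}=-Ri-(1-u)v+v_0,\qquad\mathsf C\frac{dv}{dt}=(1-u)i-Gv-i_0+\mu,$$

with $u\in[u_m,u_M]$. For constant $s:=1-u$ and $\mu=0$, the equilibrium is

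$$i=\frac{Gv_0+si_0}{RG+s^2},\qquad v=\frac{sv_0-Ri_0}{RG+s^2}.\tag{24}$$

By Proposition 3(iii) and (iv), the closed loop is GES for all gains allowed there whenever

$$Ri_0<(1-u_m)v_0.\tag{25}$$

If (25) fails, no controller can hold an equilibrium with positive voltage.

For comparison, take the per-unit data

$$R=G=0.01,\qquad v_0=0.81,\qquad i_\star=v_\star=1,\qquad u_\star=0.2,\qquad\mathcal U=[0,1].$$

This reference is exact for $i_0=0.79$. Let the load fall to $i_0=0.41$, and use the PLID-PBC of [1] with $K_P+K_L^{-1}=0.4$. Its equilibria satisfy $s-0.8=0.4(i-v)$. By (24), this is

$$s^3-0.8s^2+0.1601s-0.00496=0.$$

The cubic has signs $-,+,-,+$ at $s=0.02,\ 0.1,\ 0.4,\ 0.6$. There are therefore three equilibria, each with $i>0$, $v>0$ and $0<u<1$, and none is globally attractive. The same data satisfy (25), so the controller (6)–(7) has a single GES equilibrium for every $K_L\ge0$.

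### 7.2 Multiterminal HVDC grids

Consider $r$ two-level voltage source converters connected to stiff ac grids. In $dq$ coordinates,

$$\mathsf L_k\frac{di_k}{dt}=(X_k-R_kI_2)i_k+v_ku_k-V_k,\qquad\mathsf C_k\frac{dv_k}{dt}=-u_k^\top i_k-G_kv_k+j_k+\mu_k.$$

Here $X_k$ is the skew-symmetric reactance matrix, $V_k\ne0$ is the ac voltage, and $j_k$ is the total incoming line current. The dc grid is any network of $RL$ branches, each ending at station capacitors or at nonnegative constant voltage sources. All resistances and conductances are positive, and $0\in\operatorname{int}\mathcal U_k$. This includes the point-to-point system of [1].

**Corollary 5 (GES of multiterminal grids).** *Under the controller of Proposition 3, this grid has a unique equilibrium. It has positive dc voltages and is GES.*

**Proof.** Assumption 1 holds, so it suffices to exclude $\bar v_k=0$. In that case, the ac equation gives $\bar i_k\ne0$. By (19), $\bar u_k$ minimizes $u_k^\top\bar i_k$ over $\mathcal U_k$. Since $0$ is an interior point, $-\bar u_k^\top\bar i_k>0$.

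All neighbouring voltages are nonnegative, so $\bar j_k\ge0$. Also $\bar\mu_k\ge0$. The right side of the capacitor equation is then positive, a contradiction. ∎

Each station uses only its own currents and dc voltage. The references of different stations need not satisfy a common power flow equation.

## 8 Conclusions

For strictly dissipative bridge converters with nonnegative dc voltages, scaling the leakage by the voltage extends the tuning freedom of the nominal PID-PBC to droop operation with unknown parameters and saturated inputs. Among continuous droop laws, the resulting dependence on the current-to-voltage ratio is necessary for such a guarantee. For other topologies, the leak-free controller remains globally robust to small errors, under the rank and interiority conditions of Proposition 2(ii).

The convergence rates depend on the losses and gains, and we have not optimized them. Constant power loads, lossless models and sampled implementations are not covered.
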